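# Linear Convergence of Proximal Methods under Constant Nullspace Strong Convexity without Decomposability

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional estimators minimize a regularized loss that is strongly convex only on the row space of the design matrix. Yen, Hsieh, Ravikumar and Dhillon named this property Constant Nullspace Strong Convexity (CNSC). They proved that it gives global linear convergence of Proximal Gradient for decomposable norms, at a rate that depends on a complementarity margin. We remove decomposability and the margin. For every semialgebraic, or more generally tame, norm there is one null set of designs outside which Proximal Gradient contracts at every step, simultaneously for all CNSC losses, regularization parameters and starting points. This covers the nuclear norm without strict complementarity and the $\ell_{1,p}$ norms with $p>2$. The rate is governed by a Hoffman-type constant of the nullspace alone, for which we prove a tail bound of optimal order. The same constant gives quadratic convergence of the full Proximal Newton iterate. Finally, we characterize the norms for which no design has to be excluded, and we construct a non-tame norm for which linear convergence fails on almost every design.

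## 1 Introduction

When the dimension $d$ exceeds the sample size $n$, a loss $f(x)=\sum_i L(a_i^Tx,y_i)$ is constant along the nullspace of the design matrix $A$. General convex theory then gives proximal methods only a sublinear rate. In practice one design is used with many responses and many values of the regularization parameter $\lambda$, so a guarantee should ideally hold for all of them at once.

Yen et al. [1] observed that such losses are strongly convex on a fixed subspace. Their main result [1, Theorem 2] is that the Proximal Gradient method (Prox-GD) then converges linearly from any starting point if the regularizer is a decomposable norm, that is, a sum of Euclidean norms of orthogonal blocks. The rate involves the Hoffman constant of the solution set and the square of a margin $d_\lambda$, the smallest positive slack in the dual constraints. Both depend on the solution, and the margin tends to zero whenever a new block is about to enter the model.

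Other guarantees are restricted in different ways. Restricted strong convexity gives a linear rate up to statistical precision [2]. Error bounds hold for polyhedral and group regularizers [3, 4], with explicit constants for the Lasso [5, 6]. They can fail for $\ell_{1,p}$ norms with $2<p<\infty$ [7] and for the nuclear norm [8]. The nuclear norm results of [8, 9, 10] assume strict complementarity, which typically fails where the rank changes along the regularization path.

Two lines of work are closest to ours. Drusvyatskiy, Ioffe and Lewis [11] prove quadratic growth for almost every linear perturbation of a fixed semialgebraic objective. Their exceptional set depends on the loss and on $\lambda$. Nghia [12] and Cui, Hoheisel, Nghia and Sun [13] characterize tilt stability, which implies quadratic growth, by a condition at the given solution. They treat group and nuclear norms and regularizers with $C^2$-cone reducible conjugates. For uniqueness of the solution, statements that hold for almost every design and all responses are known for polyhedral norms [14, 15].

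In this paper we prove a statement of this last kind for the convergence rate, and for every tame norm. For almost every design, Prox-GD satisfies
$$|x_{t+1}-\bar x|^2\le\Big(1+\frac{\min\{m,\lambda/R\}}{18M\theta^2}\Big)^{-1}|x_t-\bar x|^2\qquad(t\ge0).$$
Here $m$ and $M$ are the curvature bounds of the loss, $R$ bounds the iterates, and $\theta$ depends only on the norm and the nullspace. Nothing is assumed about the solution or the sample size, and the loss need not be tame. The price is a null set of excluded designs, which we show cannot be avoided. We do not claim that $\theta$ is polynomial in $d$.

Section 2 sets up the problem and the two methods. Sections 3 and 4 treat Prox-GD and the Proximal Newton method (Prox-Newton). Section 5 examines what happens without genericity or tameness. The lemmas are proved in the appendix.

## 2 Preliminaries

We consider
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+\lambda h(x),\tag{1}$$
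where $\lambda>0$ and $h$ is closed, proper and convex. The solution set is $\bar{\mathcal X}$. We write $|\cdot|$ for the Euclidean or Frobenius norm. When $h$ is a norm we write $h=\|\cdot\|$ and denote its dual by $\|\cdot\|_*$. For $\|\rho\|_*\le1$ we put
$$N(\rho)=\{x:\rho\in\partial\|x\|\}=\{x:\|x\|=\langle\rho,x\rangle\},$$
which is a closed convex cone.

### 2.1 Constant Nullspace Strong Convexity (CNSC)

Let $\mathcal T\subset\mathbb R^d$ be a subspace and $\Pi$ the orthogonal projection onto it.

**Assumption 1** (CNSC-$\mathcal T$ [1]). *The loss $f$ is twice differentiable, and there are $0<m\le M$ such that for all $x$*
$$f(x)=f(\Pi x),\qquad m\Pi\preceq\nabla^2f(x)\preceq M\Pi .$$

For a linear model, $\mathcal T$ is the row space of $A$. A CNSC loss is bounded below, so (1) has a solution whenever $h$ is a norm. For a solution $\bar x$, the vector $\bar\rho=-\nabla f(\bar x)/\lambda$ lies in $\partial h(\bar x)\cap\mathcal T$. Define
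$$b(x)=h(x)-h(\bar x)-\langle\bar\rho,x-\bar x\rangle\ge0.\tag{2}$$
Taylor's formula gives
$$F(x)-F(\bar x)\ge\tfrac m2|\Pi(x-\bar x)|^2+\lambda b(x).\tag{3}$$
In particular all solutions share $\Pi\bar x$ and $\bar\rho$, as shown in [1, Theorem 1].

### 2.2 Tame Regularizers

A set or function is *tame* if it is definable in a fixed o-minimal structure on the real field. All semialgebraic functions are tame, including polyhedral, overlapping group, $k$-support, nuclear, Ky Fan and tensor nuclear norms. In the structure generated by the exponential function, so are the $\ell_{p,q}$ and Schatten norms with real exponents. We use three standard facts [16].

- **(T1)** A set defined from tame sets by a first-order formula is tame. Tame sets are Borel.
- **(T2)** If $Z\subset\mathbb R^k\times\mathbb R^l$ is tame, there is a tame map $\zeta$ on its projection to $\mathbb R^k$ with $(p,\zeta(p))\in Z$.
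- **(T3)** Let $\psi$ be a tame real function on $\mathcal D\subset\mathbb R^k\times\mathbb R$. There is an integer $N_0$ such that every fiber $\{s:(p,s)\in\mathcal D\}$ is a union of finitely many points and at most $N_0$ open intervals, on each of which $\psi(p,\cdot)$ is $C^1$ and monotone.

### 2.3 Proximal Gradient Method

Prox-GD sets $x_{t+1}=x_t^+$, where
$$x^+=\arg\min_w\ \lambda h(w)+\tfrac M2\big|w-x+\tfrac1M\nabla f(x)\big|^2 .$$
We use the following known inequality.

**Lemma 1** ([17, Lemma 2.3]). *For every $x$ and every $w\in\operatorname{dom}h$,*
$$\tfrac2M\big(F(x^+)-F(w)\big)\le|x-w|^2-|x^+-w|^2 .$$

Thus the distance from the iterates to any fixed solution never increases.

### 2.4 Proximal Newton Method

With $g_t=\nabla f(x_t)$ and $H_t=\nabla^2f(x_t)$, a unit step of Prox-Newton picks any
$$x_{t+1}\in\arg\min_x\ \lambda h(x)+\langle g_t,x-x_t\rangle+\tfrac12(x-x_t)^TH_t(x-x_t).\tag{4}$$
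The quadratic part is bounded below because $g_t\in\mathcal T$. Hence a minimizer exists when $h$ is a norm.

## 3 Linear Convergence of Proximal Gradient Method

The analysis in [1] applies Hoffman's bound to a polyhedral solution set. For a general norm we replace it with the following quantity.

**Definition 1** (Nullspace Constant). *For a norm $\|\cdot\|$, let $\theta(\mathcal T)$ be the smallest $\theta\ge1$ such that*
$$|x-\bar x|\le\theta\Big(|\Pi(x-\bar x)|+\max\{|x|,|\bar x|\}\,|\rho-\bar\rho|\Big)\tag{5}$$
*for all $x,\bar x\in\mathbb R^d$, $\rho\in\partial\|x\|$ and $\bar\rho\in\partial\|\bar x\|\cap\mathcal T$. If there is no such $\theta$, set $\theta(\mathcal T)=\infty$.*

Zhou and So [8] use a residual of this form near the solutions of one problem. Inequality (5) is global, and one constant must serve every pair $(\bar x,\bar\rho)$ that any loss could produce. We show that designs which nearly violate it are rare.

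**Definition 2** (Degenerate Design). *Let $K\ge1$ and $\sigma>0$. A matrix $A\in\mathbb R^{n\times d}$ is $(K,\sigma)$-degenerate for $h$ if there are $u$, $\rho$ and $x\ne\bar x$ with*
$$A^Tu\in\partial h(\bar x),\quad\rho\in\partial h(x),\quad|x|,|\bar x|\le K,\quad 1/K\le|u|\le K,$$
$$|A(x-\bar x)|+|\rho-A^Tu|\le\sigma|x-\bar x|.\tag{6}$$

**Lemma 2.** *Let $h$ be tame and $K\ge1$. Let $A(s)=\sum_{k=1}^Ls_kE_k$, where no pair of nonzero vectors $u,v$ satisfies $u^TE_kv=0$ for all $k$. For every cube $Q\subset\mathbb R^L$ there is $C$ such that, for all $\sigma>0$,*
$$\operatorname{vol}\{s\in Q:\ A(s)\text{ is }(K,\sigma)\text{-degenerate}\}\le C\sigma .$$

The family of all $n\times d$ matrices satisfies the hypothesis. So does the family of Toeplitz matrices, where the numbers $u^TE_kv$ are the coefficients of a product of two nonzero polynomials.

The proof differentiates the gap (2) as the design moves. It shows that the vectors in Definition 2 must then move at speed of order $1/\sigma$, whereas tameness bounds the distance they can travel. This use of bounded variation comes from the quantitative Sard theory of [18]; see also [11].

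**Theorem 1** (Uniform Error Bound). *For every tame norm on $\mathbb R^d$ and every $1\le n<d$ there is $C$ such that a uniformly random $n$-dimensional subspace $\mathcal T$ satisfies*
$$\mathbb P\{\theta(\mathcal T)>\tau\}\le C/\tau\qquad\text{for all }\tau>0 .$$
*Moreover, $\theta$ is finite for the row space of almost every $n\times d$ matrix, and of almost every $n\times d$ Toeplitz matrix.*

*Proof.* Choose $\kappa\ge1$ such that $1/\kappa\le|\rho|\le\kappa$ whenever $\|\rho\|_*=1$. After enlarging $C$, it suffices to treat $\tau\ge4\kappa$.

Suppose $\theta(\mathcal T)>\tau$, and take a tuple that violates (5) with constant $\tau$. Then $x\neq\bar x$. Positive scaling does not change the subdifferential of a norm, so we may assume $\max\{|x|,|\bar x|\}=1$. This gives
$$|\Pi(x-\bar x)|+|\rho-\bar\rho|<|x-\bar x|/\tau\le1/(2\kappa).$$
One of $x,\bar x$ is nonzero, so one of $\rho,\bar\rho$ has dual norm $1$. Hence $1/(2\kappa)\le|\bar\rho|\le\kappa$.

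Let $A$ have row space $\mathcal T$ and nonzero singular values in $[1/a,a]$, where $a\ge1$. The least-norm solution of $A^Tu=\bar\rho$ satisfies $1/(2\kappa a)\le|u|\le\kappa a$. Also $|A(x-\bar x)|\le a|\Pi(x-\bar x)|$. Therefore
$$A\text{ is }(2\kappa a,\ a/\tau)\text{-degenerate}.\tag{7}$$

Let $\Omega$ be the set of $n\times d$ matrices whose $n$ singular values lie in $[1/2,2]$. It is bounded, has positive volume, and is invariant under right multiplication by orthogonal matrices. So the row space of a uniform element of $\Omega$ is uniformly distributed. The tail bound follows from (7) with $a=2$ and Lemma 2.

If $\theta(\mathcal T)=\infty$, then (7) shows that $A$ is $(K,\sigma)$-degenerate for some integer $K$ and all $\sigma>0$. By Lemma 2, such matrices form a countable union of null sets in either family. $\square$

The order $1/\tau$ cannot be improved. Take the $\ell_1$ norm on $\mathbb R^2$ and $\mathcal T=\mathbb R\bar\rho$ with $\bar\rho=(1,1-\epsilon)$ and $0<\epsilon<1$. The choice $\bar x=(1-\epsilon,0)$, $x=(0,1)$, $\rho=(1,1)$ gives $\theta(\mathcal T)\ge1/\epsilon$.

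The next lemma passes from an error bound to quadratic growth, in the manner of [9]. We apply this step to an auxiliary function with unit curvature on $\mathcal T$, so that the final rate is linear in $m/M$ and in $\lambda/(MR)$.

**Lemma 3.** *Let $\bar\rho\in\partial h(\bar x)$, $\theta\ge1$ and $R,D>0$. Suppose that*
$$|x-\bar x|\le\theta\big(|\Pi(x-\bar x)|+R|\rho-\bar\rho|\big)$$
*whenever $|x-\bar x|\le D$ and $\rho\in\partial h(x)$. Then, for $|x-\bar x|\le D$,*
$$G(x):=\tfrac12|\Pi(x-\bar x)|^2+R\,b(x)\ \ge\ \frac{|x-\bar x|^2}{36\,\theta^2}.$$

We can now prove the main theorem.

**Theorem 2** (Linear Convergence of Prox-GD).

*(a) Let $h$ be a norm with $\theta(\mathcal T)<\infty$. By Theorem 1, this holds for every tame norm and almost every design. Then for every CNSC-$\mathcal T$ loss and every $\lambda>0$, problem (1) has a unique solution $\bar x$. For every $x_0\neq\bar x$ and all $t\ge0$,*
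$$|x_{t+1}-\bar x|^2\le\frac{|x_t-\bar x|^2}{1+\beta},\qquad F(x_{t+1})-F(\bar x)\le\frac{M|x_0-\bar x|^2}{2(1+\beta)^t},\tag{8}$$
*where*
$$\beta=\frac{\min\{m,\lambda/R\}}{18\,M\,\theta(\mathcal T)^2},\qquad R=|\bar x|+|x_0-\bar x| .$$

*(b) Let $h$ be any tame closed proper convex function. The row space $\mathcal T$ of almost every $A\in\mathbb R^{n\times d}$ has the following property. For every CNSC-$\mathcal T$ loss and every $\lambda>0$, if (1) has a solution $\bar x$ with $\nabla f(\bar x)\ne0$, then this solution is unique, and for every $x_0$ there is $\beta>0$ such that (8) holds for all $t\geq0$.*

*Proof.* (a) Two solutions share $\Pi\bar x$ and $\bar\rho$, so they coincide by (5).

Let $D=|x_0-\bar x|$. On the ball $|x-\bar x|\le D$ we have $\max\{|x|,|\bar x|\}\le R$, so Lemma 3 applies. Together with (3), it gives on this ball
$$F(x)-F(\bar x)\ge\min\{m,\lambda/R\}\,G(x)\ge\tfrac{M\beta}2|x-\bar x|^2.\tag{9}$$
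The iterates stay in the ball, and Lemma 1 with $w=\bar x$ reads
$$|x_{t+1}-\bar x|^2+\tfrac2M\big(F(x_{t+1})-F(\bar x)\big)\le|x_t-\bar x|^2 .$$
Inserting (9) gives the first bound in (8). Dropping the first term and iterating that bound gives the second.

(b) By Lemma 2, almost every $A$ has the property that for each integer $K$ there is $\sigma_K\in(0,1]$ for which $A$ is not $(K,\sigma_K)$-degenerate. Fix such an $A$.

Given $f,\lambda,\bar x$ and $x_0$, write $\bar\rho=A^Tu$. Then $u\ne0$. Let $D=1+|x_0-\bar x|$ and take an integer $K\ge\max\{|u|,1/|u|,|\bar x|+D\}$. Since (6) fails, the hypothesis of Lemma 3 holds with $R=1$ and $\theta=\max\{1,\|A\|_{\rm op}\}/\sigma_K$. Hence (9) holds on the ball for some $\beta>0$. Uniqueness follows by convexity, and (8) follows as in (a). $\square$

Part (b) covers constraints and seminorms such as total variation. Its condition $\nabla f(\bar x)\ne0$ says that the regularizer affects the fit. It cannot be omitted, as $h=|x|^4$ and $f=\frac12|\Pi x|^2$ show. In both parts, $m$ is used only on a ball around $\bar x$. So the proof also covers losses such as the logistic loss, whose lower curvature bound holds only on bounded sets.

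For two standard classes of norms the constant can be bounded explicitly. Define
$$\omega(\mathcal T)=\inf\big\{|\Pi v|+\operatorname{dist}(\rho,\mathcal T):\ \|\rho\|_*\le1,\ v\in\operatorname{span}N(\rho),\ |v|=1\big\}.$$
This quantifies the condition $\mathcal T^\perp\cap\operatorname{span}N(\bar\rho)=\{0\}$ of [12, 13], over all possible $\bar\rho$.

**Lemma 4** (Explicit Constants). *For a decomposable norm, $\theta\le\max\{2,4/\omega\}$. For the nuclear norm on $p\times q$ matrices with $p\le q$, $\theta\le\max\{16,25p/\omega^2\}$. In both cases the following are equivalent: $\omega(\mathcal T)>0$; $\theta(\mathcal T)<\infty$; problem (1) has a unique solution for all CNSC-$\mathcal T$ losses and all $\lambda>0$.*

The equivalence is a global counterpart of Nghia's result [12] that, for these norms, uniqueness implies Lipschitz stability. For the norms of [1], little genericity is needed. The design may be sparse or binary, or contain repeated columns.

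**Lemma 5** (Rescaled Blocks). *Fix a decomposable norm and any design $[A_1,\dots,A_J]$, partitioned according to its blocks. For almost every $w\in(0,\infty)^J$, the row space of $[A_1/w_1,\dots,A_J/w_J]$ has $\theta<\infty$.*

## 4 Quadratic Convergence of Proximal Newton Method

Theorem 3 of [1] shows that the projected error $e_t=|\Pi(x_t-\bar x)|$ converges quadratically. Inequality (5) extends this to the whole iterate, whichever solution of the singular subproblem (4) is chosen.

**Theorem 3** (Quadratic Convergence of Prox-Newton). *Let $h$ be a norm with $\theta=\theta(\mathcal T)<\infty$. Let $f$ satisfy CNSC-$\mathcal T$ and have an $L_H$-Lipschitz Hessian. If $2\theta ML_He_t^2\le m\lambda$, then*
$$|x_{t+1}-\bar x|\le\frac{\theta L_H}{m}\Big(1+\frac{2M|\bar x|}{\lambda}\Big)e_t^2 .$$

*Proof.* Put $\Delta=x_{t+1}-\bar x$ and $\xi=\nabla f(\bar x)-g_t-H_t(\bar x-x_t)$. Since $f$ depends only on $\Pi x$, we have $\xi\in\mathcal T$ and $|\xi|\le L_He_t^2/2$. Optimality in (4) gives $\rho\in\partial\|x_{t+1}\|$ with
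$$\lambda(\rho-\bar\rho)=\xi-H_t\Delta .$$
Monotonicity of the subdifferential yields $m|\Pi\Delta|^2\le\langle\xi,\Pi\Delta\rangle$. Hence
$$|\Pi\Delta|\le\frac{L_He_t^2}{2m},\qquad|\rho-\bar\rho|\le\frac{|\xi|+M|\Pi\Delta|}\lambda\le\frac{ML_He_t^2}{m\lambda}\le\frac1{2\theta}.$$
By (5),
$$|\Delta|\le\theta|\Pi\Delta|+\theta(|\bar x|+|\Delta|)\,|\rho-\bar\rho|\le\theta|\Pi\Delta|+\theta|\bar x|\,|\rho-\bar\rho|+\tfrac12|\Delta| .$$
Rearranging and inserting the two bounds proves the claim. $\square$

## 5 Convergence without Genericity or Tameness

We first determine how far the theorem of [1] extends if no design may be excluded. Say that Prox-GD *contracts* on a problem if for each bounded set there is $q<1$ such that $\operatorname{dist}(x^+,\bar{\mathcal X})\le q\operatorname{dist}(x,\bar{\mathcal X})$ on that set.

**Theorem 4** (Norms without Exceptional Designs). *For a norm on $\mathbb R^d$, $d\ge2$, the following are equivalent.*

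1. *Prox-GD contracts for every $\mathcal T$, every CNSC-$\mathcal T$ loss and every $\lambda>0$.*
2. *Whenever $\|\rho\|_*=1$, the cone $N(\rho)$ is polyhedral and there is $c>0$ with*
$$\|x\|-\langle\rho,x\rangle\ge c\operatorname{dist}(x,N(\rho))^2\qquad\text{for all }|x|=1.\tag{10}$$

Sufficiency is the argument of [8, 9]; our contribution is the converse. It uses Klee's theorem [19] that a compact convex set $\Phi$ is a polytope if the cone $\mathbb R_+(\Phi-\bar x)$ is closed for every $\bar x\in\Phi$. The same criterion is used for conic error bounds in [20].

*Proof.* Contraction is equivalent to quadratic growth on bounded sets, meaning $F-\min F\ge c\operatorname{dist}(\cdot,\bar{\mathcal X})^2$ with $c>0$ depending on the set. Growth gives contraction by Lemma 1, with $w$ the solution nearest to $x$. Conversely, Lemma 1 with $w=x$ gives
$$F(x)-\min F\ge\tfrac M2|x-x^+|^2\ge\tfrac M2(1-q)^2\operatorname{dist}(x,\bar{\mathcal X})^2 .$$

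*Statement 2 implies statement 1.* By (3) and the optimality condition, $\bar{\mathcal X}=N(\bar\rho)\cap(\bar x+\mathcal T^\perp)$. If $\|\bar\rho\|_*<1$, then $N(\bar\rho)=\{0\}$ and (10) holds automatically. In all cases Hoffman's bound [21] for two intersecting polyhedra gives
$$\operatorname{dist}(x,\bar{\mathcal X})\le C\big(\operatorname{dist}(x,N(\bar\rho))+|\Pi(x-\bar x)|\big).$$
By homogeneity, (10) gives $|x|\,b(x)\ge c\operatorname{dist}(x,N(\bar\rho))^2$. Now (3) yields quadratic growth on bounded sets.

*Statement 1 implies statement 2.* Fix $\rho$ with $\|\rho\|_*=1$. The set $\Phi=\{x\in N(\rho):\|x\|=1\}$ is nonempty, compact and convex, and it generates $N(\rho)$. For $\bar x\in\Phi$ and a subspace $\mathcal T\ni\rho$, take $\lambda=1$ and $f(x)=\frac12|\Pi(x-\bar x)-\rho|^2$. Then
$$F(x)-\min F=\tfrac12|\Pi(x-\bar x)|^2+\|x\|-\langle\rho,x\rangle.\tag{11}$$

First let $\mathcal T=\mathbb R\rho$, so that $\bar{\mathcal X}=\Phi$. Quadratic growth gives the inequality in (10) on the set $\{x:\langle\rho,x\rangle=1,\ \|x\|\le2\}$. By scaling, it holds with another constant for unit vectors with $\langle\rho,x\rangle\ge\|x\|/2$. For the remaining unit vectors, the left side of (10) is at least $\|x\|/2$ and the distance is at most $1$. This proves (10).

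Next let $v\ne0$ lie in the closure of $\mathbb R_+(\Phi-\bar x)$. Then $v\perp\rho$, so we may take $\mathcal T=v^\perp$, which gives $\bar{\mathcal X}=\Phi\cap(\bar x+\mathbb Rv)$. By convexity there are points $x(s)=\bar x+sv+o(s)$ in $\Phi$ as $s\downarrow0$. At these points (11) is $o(s^2)$, so $\operatorname{dist}(x(s),\bar{\mathcal X})=o(s)$. Hence $\bar x+s'v\in\Phi$ for some $s'>0$. Thus $\mathbb R_+(\Phi-\bar x)$ is closed, and Klee's theorem shows that $\Phi$ is a polytope. $\square$

Decomposable norms satisfy statement 2 [8], which recovers the linear convergence proved in [1]. The nuclear norm on matrices with at least two rows and columns has non-polyhedral cones $N(\rho)$. The $\ell_p$ norm with $2<p<\infty$ violates (10) at a coordinate vector. For these norms, some designs must be excluded.

Even for decomposable norms, a margin-free rate requires excluding some designs. Write $x_{(j)}$ for coordinates, and take
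$$\|x\|=|(x_{(1)},x_{(2)})|+|x_{(3)}|,\qquad A=\begin{pmatrix}1&0&1\\0&1&0\end{pmatrix},\qquad y=2(\cos\varphi,\sin\varphi),$$
with $f=\frac12|Ax-y|^2$ and $\lambda=1$. For small $\varphi>0$ the unique solution is $(\cos\varphi,\sin\varphi,0)$, at distance $\sqrt2$ from $x_0=(0,0,1)$. But $x_0$ is optimal at $\varphi=0$, so $|x_1-x_0|\to0$ as $\varphi\to0$. The contraction factor therefore tends to $1$ while $m,M,\lambda$ and $R$ stay fixed.

Finally, convexity alone does not suffice for Theorems 1 and 2.

**Theorem 5** (Tameness is Needed). *Let $2\le n<d$. There is a norm on $\mathbb R^d$ with the following property. For almost every $A\in\mathbb R^{n\times d}$ there is $y$ such that $\frac12|Ax-y|^2+\|x\|$ has a unique minimizer $\bar x$, and Prox-GD satisfies $|x_t-\bar x|^{1/t}\to1$ for a nonempty open set of starting points.*

*Proof.* **The norm.** For $k\ge1$ let $W_k\subset\mathbb R$ be symmetric, open and dense, with measure at most $2^{-k}$. Let $W=\bigcap_kW_k$, and put
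$$\psi(s)=c\,e^{-|s|}\Big(1+\sum_k\mathbf 1_{W_k}(s)\Big),$$
with $c$ chosen so that $\int_0^\infty s\psi(s)\,ds=1/d$. The function $P(s)=\int_0^s\psi$ is an odd increasing homeomorphism from $\mathbb R$ onto a bounded interval $(-a,a)$. Let $S=P^{-1}$. For $\bar s\in W$ we have $\psi(s)\to\infty$ as $s\to\bar s$, so $S'(P(\bar s))=0$.

The function $\phi(\xi)=\int_0^\xi S$ is even, continuous and strictly convex on $[-a,a]$, with $\phi(a)=1/d$. Take the norm whose unit ball is
$$\Big\{x:\ |x_{(j)}|\le a\ \ (j<d),\quad|x_{(d)}|+\sum_{j<d}\phi(x_{(j)})\le1\Big\}.$$
Consider a boundary point with $x_{(d)}>0$ and $|x_{(j)}|<a$ for all $j<d$. The norm is differentiable there, with gradient $\nu/\|\nu\|_*$, where $\nu=(S(x_{(1)}),\dots,S(x_{(d-1)}),1)$.

**The response.** For almost every $A$, the span of the first two rows contains a line $\{(\alpha+\tau\gamma,1):\tau\in\mathbb R\}$ in which every coordinate of $\gamma\in\mathbb R^{d-1}$ is nonzero. By Baire's theorem there is $\tau$ for which all coordinates of $\bar s=\alpha+\tau\gamma$ lie in $W$.

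Let $\bar x$ be the boundary point with $\bar x_{(j)}=P(\bar s_{(j)})$ for $j<d$ and $\bar x_{(d)}>0$. Then $\bar\rho=\nabla\|\bar x\|$ equals $A^Tu$ for some $u$. Put $y=A\bar x+u$, so that $\bar x$ is a minimizer. By strict convexity of $\phi$, the cone $N(\bar\rho)$ is the ray through $\bar x$. All minimizers lie on this ray and share the value $\langle\bar\rho,x\rangle$, so $\bar x$ is the only one.

The maps $x\mapsto x/\|x\|$ and $\nu\mapsto\nu/\|\nu\|_*$ are locally Lipschitz away from $0$, and $S'(\bar x_{(j)})=0$. Therefore
$$\big|\nabla\|x\|-\bar\rho\big|=o(|x-\bar x|)\qquad\text{as }x\to\bar x.\tag{12}$$

**The iterates.** Let $\delta_t=x_t-\bar x$. Its length is nonincreasing, and near $\bar x$,
$$\delta_{t+1}=(I-A^TA/M)\delta_t-(\nabla\|x_{t+1}\|-\bar\rho)/M .$$
Fix $0<\epsilon\le m/(4M)$. If $|\delta_0|$ is small, (12) bounds the last term by $\epsilon|\delta_t|$ for all $t$. Put $r_t=|(I-\Pi)\delta_t|$. If $|\Pi\delta_t|\le r_t$, then $|\delta_t|\le2r_t$, and so
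$$r_{t+1}\ge(1-2\epsilon)r_t,\qquad|\Pi\delta_{t+1}|\le(1-m/M+2\epsilon)r_t\le r_{t+1}.$$
By induction these bounds hold for all $t$ whenever $\delta_0$ is small and $|\Pi\delta_0|<r_0$, which is an open condition.

If $\delta_t\not\to0$, the conclusion is immediate. Otherwise (12) allows $\epsilon$ to be taken arbitrarily small for large $t$, so $r_t^{1/t}\to1$. $\square$

# Appendix

## A Proof of Lemma 2

Call a tuple $(u,\rho,x,\bar x)$ as in Definition 2 a *witness*. For a witness put
$$r=|x-\bar x|\in(0,2K],\qquad v=(x-\bar x)/r,\qquad\bar\rho=A^Tu .$$
By compactness there is $c>0$ such that $\max_k|u^TE_kv|\ge c$ whenever $1/K\le|u|\le K$ and $|v|=1$. Let $\mathcal D_k$ be the set of pairs $(\sigma,s)$ for which $A(s)$ has a witness with $|u^TE_kv|\ge c$. The sets $\mathcal D_1,\dots,\mathcal D_L$ cover all degenerate pairs, so it suffices to treat one $k$.

By (T1) and (T2), $\mathcal D_k$ is tame, and we can choose such a witness as a tame function of $(\sigma,s)\in\mathcal D_k$. Let $b=h(x)-h(\bar x)-\langle\bar\rho,x-\bar x\rangle$. Convexity and (6) give
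$$0\le b\le\langle\rho-\bar\rho,x-\bar x\rangle\le\sigma r^2 .$$
Hence $b=\sigma\gamma r^2$ for a tame function $\gamma$ with values in $[0,1]$.

Fix $\sigma$ and all coordinates of $s$ except $s_k$. Let $I\subset\mathbb R$ be the resulting fiber of $\mathcal D_k$, and let a dot denote the derivative in $s_k$. By (T3), after finitely many points are removed, $I$ is open and the functions $u,x,\bar x,h(x),h(\bar x),r,\gamma$ are $C^1$ on it.

At any remaining point $t$, the function $t'\mapsto h(x(t'))-\langle\rho(t),x(t')\rangle$ has a minimum at $t'=t$, because $\rho(t)\in\partial h(x(t))$. So the derivative of $h(x)$ is $\langle\rho,\dot x\rangle$. Likewise the derivative of $h(\bar x)$ is $\langle\bar\rho,\dot{\bar x}\rangle$. It follows that
$$\dot b=\langle\rho-\bar\rho,\dot x\rangle-\langle\dot{\bar\rho},x-\bar x\rangle .$$
Substituting $\dot{\bar\rho}=E_k^Tu+A^T\dot u$ and $b=\sigma\gamma r^2$ gives
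$$r\,u^TE_kv=\langle\rho-\bar\rho,\dot x\rangle-\langle A(x-\bar x),\dot u\rangle-\sigma r(r\dot\gamma+2\gamma\dot r).$$
Divide by $r$ and apply (6):
$$c\le\sigma\big(|\dot x|+|\dot u|+2K|\dot\gamma|+2|\dot r|\big).\tag{13}$$

Let $N_0$ be a bound from (T3) that serves for $r$, $\gamma$ and all coordinates of $x$ and $u$. It does not depend on $\sigma$ or on the fixed coordinates, since these are the parameters $p$ in (T3). The function $r$ and each coordinate of $x$ and $u$ take values in an interval of length $2K$. So the integral over $I$ of the absolute derivative of each is at most $2KN_0$. For $\gamma$ it is at most $N_0$. Integrating (13) yields
$$\operatorname{length}(I)\le\frac{2KN_0(d+n+3)}{c}\,\sigma .$$
Fubini's theorem over the other coordinates of $Q$, followed by a sum over $k$, completes the proof. $\square$

## B Proof of Lemma 3

The function $G$ is closed and convex, with minimum $G(\bar x)=0$. Suppose $r=|w-\bar x|\le D$ and $g\in\partial G(w)$. Then $g=\Pi(w-\bar x)+R(\rho-\bar\rho)$ for some $\rho\in\partial h(w)$. Monotonicity of $\partial h$ and the triangle inequality give
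$$|\Pi(w-\bar x)|^2\le|g|r,\qquad R|\rho-\bar\rho|\le|g|+\sqrt{|g|r}.$$
By hypothesis, $r\le\theta(2\sqrt{|g|r}+|g|)$. If $|g|\le r$, the right side is at most $3\theta\sqrt{|g|r}$, and so
$$r\le\tau|g|,\qquad\tau=9\theta^2.\tag{14}$$
If $|g|>r$, then (14) holds because $\theta\ge1$.

Now let $|x-\bar x|\le D$, and let $w$ minimize $G+|\cdot-x|^2/(2\tau)$. The proximal map is nonexpansive and fixes $\bar x$, so $|w-\bar x|\le D$. Since $g=(x-w)/\tau$ lies in $\partial G(w)$, inequality (14) gives $|w-\bar x|\le|x-w|$. Thus $|x-\bar x|\le2|x-w|$, and
$$G(x)\ge G(w)+\langle g,x-w\rangle\ge\frac{|x-w|^2}\tau\ge\frac{|x-\bar x|^2}{4\tau}.\qquad\square$$

## C Proof of Lemma 4

Take a tuple as in Definition 1 with $\Delta=x-\bar x\ne0$. Scale it so that $\max\{|x|,|\bar x|\}=1$, and put $r=|\Delta|\le2$. Suppose that
$$|\Pi\Delta|+|\rho-\bar\rho|\le\sigma r$$
for some $\sigma>0$. We bound $\sigma$ from below.

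**Decomposable norms.** Suppose $\sigma\le1/2$. Write $x_{(j)}$ for blocks, so that $x_{(j)}=|x_{(j)}|\rho_{(j)}$ and $\bar x_{(j)}=|\bar x_{(j)}|\bar\rho_{(j)}$. Let $\rho'_{(j)}=\rho_{(j)}$ if $|x_{(j)}|\ge|\bar x_{(j)}|$, and $\rho'_{(j)}=\bar\rho_{(j)}$ otherwise. Put
$$v_{(j)}=(|x_{(j)}|-|\bar x_{(j)}|)\,\rho'_{(j)} .$$
If $v_{(j)}\ne0$ then $|\rho'_{(j)}|=1$, so $v\in\operatorname{span}N(\rho')$. Moreover,
$$\Delta_{(j)}-v_{(j)}=\min\{|x_{(j)}|,|\bar x_{(j)}|\}\,(\rho_{(j)}-\bar\rho_{(j)}),$$
so $|\Delta-v|\le|\rho-\bar\rho|$. Hence $|\Pi v|\le\sigma r$, $|v|\ge r/2$ and $|\rho'-\bar\rho|\le2\sigma$. This gives $\omega\le4\sigma$, and therefore $\theta\le\max\{2,4/\omega\}$.

**The nuclear norm.** Suppose $\sigma\le1/16$. Define $\mathcal L_\rho X=X-\rho X^T\rho$. If $x=U\Sigma V^T$ is a compact singular value decomposition, every $\rho\in\partial\|x\|$ has the form $UV^T+Z$ with $U^TZ=0$ and $ZV=0$. Hence $\mathcal L_\rho x=0$, and likewise $\mathcal L_{\bar\rho}\bar x=0$. So
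$$|\mathcal L_{\bar\rho}\Delta|=|\rho x^T\rho-\bar\rho x^T\bar\rho|\le2|\rho-\bar\rho| .$$

Work in singular bases of $\bar\rho$, with singular values $s_1,\dots,s_p\in[0,1]$. The operator $\mathcal L_{\bar\rho}$ is self-adjoint. It has eigenvalue $1-s_is_j$ on the symmetric matrix supported on the entries $(i,j)$ and $(j,i)$, for $i,j\le p$. Its other eigenvalues are at least $1$.

Let $I=\{i:s_i>1-\sqrt\sigma\}$, and obtain $\rho'$ by raising these singular values to $1$. Then $|\rho'-\bar\rho|\le\sqrt{p\sigma}$. The space $\operatorname{span}N(\rho')$ consists of the symmetric matrices supported on $I\times I$. It is invariant under $\mathcal L_{\bar\rho}$, whose eigenvalues on the orthogonal complement are at least $\sqrt\sigma$.

The projection $v$ of $\Delta$ onto this space therefore satisfies $|\Delta-v|\le2|\rho-\bar\rho|/\sqrt\sigma$. It follows that $|\Pi v|\le2\sqrt\sigma\,r$ and $|v|\ge r/2$. Hence $\omega\le(4+\sqrt p)\sqrt\sigma\le5\sqrt{p\sigma}$, and $\theta\le\max\{16,25p/\omega^2\}$.

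**The equivalence.** These bounds show that $\omega>0$ implies $\theta<\infty$, which implies uniqueness by Theorem 2(a).

Suppose $\omega=0$. The condition $v\in\operatorname{span}N(\rho)$ is equivalent to $v=\rho v^T\rho$, read block by block for decomposable norms. This condition is closed, so the infimum defining $\omega$ is attained. Thus there are $\rho\in\mathcal T$ and distinct $x,\bar x\in N(\rho)$ with $\Pi x=\Pi\bar x$. Both points solve (1) for $\lambda=1$ and $f=\frac12|\Pi(\cdot-\bar x)-\rho|^2$. $\square$

## D Proof of Lemma 5

Suppose the rescaled design has $\theta=\infty$. By Lemma 4 and its proof, $\omega=0$ and the infimum is attained at some pair $(\rho,v)$. Write $\rho_{(j)}=A_j^Tu/w_j$ and let $I=\{j:v_{(j)}\ne0\}$. For $j\in I$ we have $|\rho_{(j)}|=1$ and $v_{(j)}=c_j\rho_{(j)}$ with $c_j\ne0$. Since $v$ lies in the nullspace of the rescaled design,
$$\sum_{j\in I}c_jw_j^{-2}A_jA_j^Tu=0,\qquad|A_j^Tu|^2=w_j^2\quad(j\in I).$$
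So $(w_j^2)_{j\in I}$ is a critical value of the smooth map $u\mapsto(|A_j^Tu|^2)_{j\in I}$. By Sard's theorem these values form a null set, and there are finitely many choices of $I$. $\square$
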